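# Linear-Size Least General Generalisations by Predicate Invention over Finite Backgrounds with Few Subpowers

Claude

*Autonomous unpublished manuscript*

**Abstract** The relative least general generalisation (RLGG) of $m$ examples has length exponential in $m$. Muggleton asked how RLGG could be combined with predicate invention, and conjectured that PAC-learnability coincides with compression. We treat both questions for function-free, non-recursive clauses over a fixed finite set of background facts. A search-free operator turns $m$ ground examples of arity $n$ into a program of size $O(mn)$ with $m+1$ invented predicates. We prove that the program covers exactly the same ground atoms as the RLGG whenever the background has few subpowers. These are precisely the backgrounds whose clauses are PAC-learnable from a number of examples polynomial in $n$. The hidden constant depends on the background and may be very large. For single clauses no polynomial bound of fixed degree holds across these backgrounds, and for programs the linear bound is optimal in the worst case up to a logarithmic factor. The proof rests on a uniform extension theorem for polymorphisms, which we derive from a splitting theorem in free groups.

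**Keywords:** Least general generalisation, predicate invention, inverse resolution, information compression, few subpowers

## 1 Introduction

### 1.1 Generalisation and invention

Plotkin's RLGG [17] is the most cautious clause which accounts for a set of examples, given background knowledge. It is found without search. However, a background predicate with $b$ facts contributes $b^m$ literals to the RLGG of $m$ examples. Golem [16] contains this growth by admitting only determinate literals.

The 'W' operators of inverse resolution [15] shorten theories in another way, by introducing new predicates. Muggleton [14] placed RLGG and the 'V' operators in one framework, but left the inclusion of predicate invention open. His obstacle was the choice of arguments for a new predicate among the many variables of an RLGG, and he suggested looking for an iterated operator $\mathcal W^n$. He also made the PICE conjecture, according to which the PAC-learnable hypotheses are those with a shorter text than their examples.

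### 1.2 Past and present research

Later work on predicate invention is surveyed in [9]. The results closest to ours come from universal algebra, where the body of a clause is called a primitive positive formula.

Berman et al. [4] characterised the finite backgrounds with *few subpowers*, meaning that clauses define only $2^{\mathrm{poly}(n)}$ relations of arity $n$. Examples include linear equations over finite rings, cosets of subgroups of powers of a finite group, and binary Boolean relations. Idziak et al. [13] learned the definable relations in polynomial time, with sets of tuples as hypotheses. Chen and Valeriote [8] proved complementary hardness results.

Bulín and Kompatscher [7] conjectured that over these backgrounds every definable relation has a clause of polynomial length. They proved this when the polymorphisms generate a residually finite variety. The near-unanimity case follows from Baker and Pixley [3].

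### 1.3 What invention adds

Fix a finite background with few subpowers. We prove the following.

- **Linear size.** The RLGG of any examples has the same extension as an explicit non-recursive program whose size is linear in that of the examples (Corollary 10).
- **Compression.** Every definable relation has a program whose size is at most a constant times that of the sample needed for PAC-learning. This gives a precise form of PICE (Theorem 12).
- **Need for invention.** No result about single clauses can match the linear bound. For every $c$, some such background forces clauses of length $\Omega((mn)^c)$ (Theorem 13).

The algebraic core is Theorem 9. It concerns functions with a set $X$ of parameter values and $r+1$ further arguments. Such a function extends to a polymorphism provided that it does so whenever two of the further arguments are identified. For each fixed $X$, a suitable $r$ is supplied by the finite relatedness theorems of Aichinger, Mayr and McKenzie [1, 2]. We show that one $r$ serves for all $X$.

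## 2 Theoretical foundations

### 2.1 A setting for induction

The background $P$ is a finite set of ground facts over a finite non-empty set $A$ of constants. We identify each background predicate with its relation $Q$. The target predicate $p$ has arity $n$ and does not occur in $P$. Hypotheses contain no constants or function symbols. A constant can be made available by adding to $P$ a unary predicate true of it alone.

**Definition 1** *A conjunctive program is a sequence of definite clauses with distinct head predicates, none occurring in $P$, the last being $p$. Each body uses only background predicates and head predicates of earlier clauses. The head predicates other than $p$ are invented. The extension of the program $H$ is $\{a\in A^n : P\wedge H\models p(a)\}$. Its size is the number of occurrences of variables and predicate symbols.*

Resolving away the invented predicates leaves a single clause with the same extension. Invention thus changes the length of hypotheses but not their expressive power. We write $\mathcal K_n$ for the class of extensions of arity $n$. Constants in asymptotic bounds may depend on $P$.

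### 2.2 Polymorphisms and RLGG

Let $S$ be a finite set, and take a variable $X_s$ for each $s\in A^S$. Let $P^S$ be the set of atoms $Q(X_{s_1},\dots,X_{s_t})$ such that $(s_1(j),\dots,s_t(j))\in Q$ for all $j\in S$. A function $F:A^S\to A$ is a *polymorphism* if the assignment $X_s\mapsto F(s)$ satisfies $P^S$. Polymorphisms include the projections and are closed under composition. Applied coordinatewise, they preserve every member of $\mathcal K_n$ [11].

Let $O=(a_1,\dots,a_m)$ be a list of examples in $A^n$, and let $c_l=(a_{1l},\dots,a_{ml})$ be its $l$th column. Plotkin's construction gives

$$rlgg_P(O)\;=\;p(X_{c_1},\dots,X_{c_n})\leftarrow P^{\{1,\dots,m\}}.$$

Its extension is

$$\{(F(c_1),\dots,F(c_n)) : F \text{ is an } m\text{-ary polymorphism}\}. \tag{1}$$

This is the least member of $\mathcal K_n$ containing the examples. The same is true for $m=0$, when the clause has one variable and size $O(n)$.

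**Definition 2** *For $k\ge2$, a $k$-edge operation is a $(k+1)$-ary operation $e$ such that*

$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$

*and $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in place 4 or later.*

The background $P$ has few subpowers if and only if it has a $k$-edge polymorphism for some $k$ [4]. The other algebraic results that we use are stated in Appendix A.

## 3 The function $\mathcal W^r$

The idea is to absorb the examples one at a time. The $j$th invented predicate tabulates a polymorphism whose first $j$ arguments are taken from the first $j$ examples, while $r$ spare arguments range freely. Absorbing an example uses up a spare argument, so each clause must first create a new one.

Fix $r\ge|A|$ and put $T=\{0,\dots,r\}$. For $w=(w_0,\dots,w_{r-1})\in A^r$ and $i<i'$ in $T$, form $w^{ii'}\in A^T$ by inserting a copy of $w_i$ at place $i'$. The words $w^{ii'}$ are exactly those with equal letters at $i$ and $i'$.

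**Definition 3** *For $m\ge1$ the program $\mathcal W^r(P,O)$ consists of the following clauses. The arguments of each $q_j$ are indexed by the pairs $(l,w)$ with $1\le l\le n$ and $w\in A^r$.*

$$\begin{aligned}
q_0\big((X_w)_{l,w}\big)&\leftarrow P^{\{0,\dots,r-1\}}\\
q_j\big((Y_{l,(a_{jl},w)})_{l,w}\big)&\leftarrow \bigwedge_{i<i'} q_{j-1}\big((Y_{l,w^{ii'}})_{l,w}\big)\qquad(1\le j\le m)\\
p\big((Z_{l,(a_{1l},\dots,a_{1l})})_l\big)&\leftarrow q_m\big((Z_{l,w})_{l,w}\big)
\end{aligned}$$

Each invented predicate has arity $n|A|^r$, and each body has a bounded number of literals. For fixed $P$ and $r$ the size is therefore $O(mn)$. Background predicates occur only in the first clause.

**Definition 4** *$P$ glues at $r$ if the following holds for every finite set $S$, every $X\subseteq A^S$ and every $f:X\times A^T\to A$. Suppose that for all distinct $i,i'\in T$ the restriction of $f$ to $\{(s,w):w_i=w_{i'}\}$ extends to a polymorphism $A^S\times A^T\to A$. Then $f$ extends to a polymorphism.*

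**Theorem 5 Exactness of $\mathcal W^r$.** *If $r\ge|A|$ and $P$ glues at $r$, then $\mathcal W^r(P,O)$ and $rlgg_P(O)$ have the same extension.*

**Proof.** Put $c_l^j=(a_{1l},\dots,a_{jl})$. We show by induction that $q_j$ defines

$$R_j=\{(F(c_l^j,w))_{l,w} : F\text{ is a }(j+r)\text{-ary polymorphism}\}.$$

For $j=0$ this is the definition of a polymorphism.

Let $j\ge1$. Given a $(j+r)$-ary polymorphism $F$, set $Y_{l,v}=F(c_l^{j-1},v)$ for $v\in A^T$. Identifying two arguments of $F$ gives a polymorphism, so every body literal lies in $R_{j-1}$. The head is $(F(c_l^j,w))_{l,w}$.

Conversely, let $Y$ satisfy the body. Since $|T|>|A|$, every $v\in A^T$ has the form $w^{ii'}$. Hence $Y_{l,v}$ depends on $l$ only through $c_l^{j-1}$, and we may define $f(c_l^{j-1},v)=Y_{l,v}$. The body says that $f$ satisfies the hypothesis of Definition 4. So $f$ extends to a polymorphism, and the head lies in $R_j$.

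The last clause sets all the spare arguments equal to the first argument. The functions so obtained are exactly the $m$-ary polymorphisms, so the extension is (1). □

## 4 Systems of words in free groups

This section does not depend on $P$. It constructs the formula by which the extensions in Definition 4 will be combined.

### 4.1 Vanishing along a partition

Fix $d\ge1$, and let $T$ be any non-empty finite set. Its elements serve both as positions and as letters. A *centre* is a partition of $T$ with at most $d$ classes. We write $\alpha\le\beta$ if $\alpha$ is coarser than or equal to $\beta$. A *down-set* is a set of centres closed under coarsening.

For $K\subseteq T$, let $G_K$ be the free group whose generators are the maps $z:K\to T$. For $L\subseteq K$, let $\ker(\alpha,L)$ be the kernel of the homomorphism which identifies two generators when they agree on $L$ and have $\alpha$-equivalent letters at all other positions. Define the normal subgroups

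$$I(\alpha,N)=\bigcap_{|L|\le N}\ker(\alpha,L),\qquad I(\mathcal A,N)=\bigcap_{\alpha\in\mathcal A}I(\alpha,N),\qquad D_i(\alpha)=\ker(\alpha,K\setminus\{i\}).$$

One may think of $I(\alpha,N)$ as the words which vanish to order $N$ along $\alpha$. Lemma 7 is then an analogue of Whitney's extension theorem [18].

A *rewriting* $\rho$ is a family of maps $\rho_i:T\to T$ for $i\in K$. It acts on generators letter by letter, and so is an endomorphism of $G_K$. A map *respects* $\alpha$ if it sends $\alpha$-equivalent letters to $\alpha$-equivalent letters. Each of the following facts is checked by seeing which generators are identified.

- **(R1)** If $b\in D_i(\alpha)$ for more than $N$ positions $i$, then $b\in I(\alpha,N)$.
- **(R2)** If $\rho_i$ is the identity, then $\rho$ maps $D_i(\alpha)$ into itself.
- **(R3)** If all but at most $t$ of the $\rho_i$ respect $\alpha$, then $\rho$ maps $I(\alpha,N+t)$ into $I(\alpha,N)$.
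- **(R4)** If all but at most $N$ of the $\rho_i$ are constant on each $\alpha$-class, then $\rho$ maps $I(\alpha,N)$ to 1.
- **(R5)** If $\rho$ and $\rho'$ differ only at position $i$, and $\rho_i(x)$ is $\alpha$-equivalent to $\rho'_i(x)$ for all $x$, then $\rho(b)\rho'(b)^{-1}\in D_i(\alpha)$ for all $b$.

**Lemma 6 Separation.** *For every $N$ there is $N'\ge N$, depending only on $N$ and $d$, with the following property. If $\mathcal A$ and $\mathcal B$ are down-sets consisting of coarsenings of one centre $\sigma$, then in every $G_K$*

$$I(\mathcal A\cap\mathcal B,N')\subseteq I(\mathcal A,N)\,I(\mathcal B,N).$$

**Proof.** Let $\Pi=\{\alpha:\alpha\le\sigma\}$ and $B=d^d$, so that $|\Pi|\le B$. Put

$$n_t=3^t(N+1),\qquad N_0=0,\qquad N_t=N_{t-1}+Bn_t.$$

Let $\mathcal D\subseteq\Pi$ be a down-set and let $t=|\Pi\setminus\mathcal D|$. Call $b$ *prepared for $\mathcal D$* if

1. there are disjoint sets $K_\alpha\subseteq K$ of size $n_t$, one for each $\alpha\in\mathcal D$, with $b\in D_i(\alpha)$ for all $i\in K_\alpha$, and
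2. $b\in I(\alpha,N_t)$ for all $\alpha\in(\mathcal A\cap\mathcal B)\setminus\mathcal D$.

We show by induction on $t$ that every prepared element lies in the subgroup $I(\mathcal A,N)I(\mathcal B,N)$. The case $\mathcal D=\emptyset$ then gives the lemma with $N'=N_B$.

If $\mathcal A\subseteq\mathcal D$ or $\mathcal B\subseteq\mathcal D$, the claim follows from (R1). This covers $t=0$. Otherwise it suffices to write $b$ as a product of elements, each prepared for a down-set with one more member.

*Case 1: $\Pi\setminus\mathcal D$ has distinct minimal elements $\alpha$ and $\beta$.* Their finest common coarsening $\gamma$ lies in $\mathcal D$. Each $\gamma$-class is connected by $\alpha$-steps and $\beta$-steps. So there are maps $\eta_0=\mathrm{id},\eta_1,\dots,\eta_h$ on $T$ such that $\eta_h$ is constant on each $\gamma$-class, and consecutive maps differ at one letter, whose two images are equivalent under $\alpha$ or under $\beta$.

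Apply these maps at a single position $i$. For $x\in D_i(\gamma)$ we have $\eta_h(x)=1$, so

$$x=\prod_{l=1}^{h}\eta_{l-1}(x)\,\eta_l(x)^{-1}.$$

By (R5) each factor lies in $D_i(\alpha)$ or in $D_i(\beta)$.

Starting from $b$, split all current factors in this way at $2n_{t-1}$ positions of $K_\gamma$ in turn. By (R2), memberships at other positions are kept. By (R3), the orders in condition 2 fall by at most $2n_{t-1}$ in total.

Each final factor lies in $D_i(\alpha)$ for at least $n_{t-1}$ of the treated positions, or in $D_i(\beta)$ for at least $n_{t-1}$ of them. There remain $n_{t-1}$ untreated positions for $\gamma$. So the factor is prepared for $\mathcal D\cup\{\alpha\}$ or for $\mathcal D\cup\{\beta\}$.

*Case 2: $\Pi\setminus\mathcal D$ has a least element $\alpha$.* Both $\mathcal A$ and $\mathcal B$ meet $\Pi\setminus\mathcal D$, so $\alpha\in\mathcal A\cap\mathcal B$. Let $\eta$ send each letter to a fixed representative of its $\alpha$-class. Then $\eta$ respects every member of $\Pi\setminus\mathcal D$.

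Let $K^*$ be the set of positions lying in no $K_\beta$. For $J\subseteq K^*$, let $b_J$ be the result of applying $\eta$ to $b$ at the positions in $J$. By (R2) and (R3), every word in the $b_J$ is prepared for $\mathcal D$, with the same sets $K_\beta$.

We show by downward induction on $J$ that $b_J$ lies in the subgroup generated by the elements prepared for $\mathcal D\cup\{\alpha\}$. If $|K^*\setminus J|<n_{t-1}$, then $|K\setminus J|\le Bn_t\le N_t$, and $b_J=1$ by (R4).

Otherwise choose distinct positions $i_1,\dots,i_{n_{t-1}}$ in $K^*\setminus J$. Let $\rho_l$ apply $\eta$ at position $i_l$, and put

$$x_0=b_J,\qquad x_l=x_{l-1}\,\rho_l(x_{l-1})^{-1}.$$

By (R5) and (R2) the last of these elements lies in every $D_{i_l}(\alpha)$, so it is prepared for $\mathcal D\cup\{\alpha\}$. It equals $b_J$ times a word in elements $b_{J'}$ with $J'\supsetneq J$. This completes the downward induction, and $b=b_\emptyset$. □

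### 4.2 Systems

A *system of order $N$ on $K$* assigns an element $b_\sigma\in G_K$ to every centre $\sigma$, in such a way that

$$b_\sigma\equiv b_\alpha \pmod{I(\alpha,N)}\qquad\text{whenever }\alpha\le\sigma.$$

It *vanishes at $\alpha$* if $b_\alpha\in I(\alpha,N)$. Systems of order $N$ form a group, and they are also systems of every lower order. A *$j$-partial system* is defined in the same way, using only the centres with at most $j$ classes.

**Lemma 7 Extension.** *For every $N$ there is $E(N)\ge N$, depending only on $N$ and $d$, such that every $j$-partial system of order $E(N)$, with $1\le j\le d$, extends to a system of order $N$.*

**Proof.** Let $\sigma$ have $j+1$ classes, and list its strict coarsenings as $\alpha_1,\dots,\alpha_h$. Let $\mathcal B_l=\{\alpha:\alpha\le\alpha_l\}$ and $\mathcal A_l=\mathcal B_1\cup\dots\cup\mathcal B_l$. We construct elements $x_l$ with

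$$x_l\equiv b_\alpha\pmod{I(\alpha,M_l)}\qquad\text{for all }\alpha\in\mathcal A_l,$$

where $M_l$ is the number which Lemma 6 gives for $M_{l+1}$.

Take $x_1=b_{\alpha_1}$. Given $x_l$, the element $x_l^{-1}b_{\alpha_{l+1}}$ lies in $I(\mathcal A_l\cap\mathcal B_{l+1},M_l)$. By Lemma 6 it equals $yy'$ with $y\in I(\mathcal A_l,M_{l+1})$ and $y'\in I(\mathcal B_{l+1},M_{l+1})$. Take

$$x_{l+1}=x_ly=b_{\alpha_{l+1}}y'^{-1}.$$

Finally put $b_\sigma=x_h$.

Centres with $j+1$ classes are incomparable, so they can be treated independently. We then repeat the construction for $j+2$ classes, and so on. The order is lowered at most $d\cdot d^d$ times in succession, and $E(N)$ is obtained by iterating Lemma 6 that many times. □

A system on $T$ is *tied* if there are distinct $i,i'\in T$ such that all its entries are words in generators $z$ with $z(i)=z(i')$. We write $\iota$ for the generator of $G_T$ given by the identity map. It is not the neutral element.

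**Theorem 8 Splitting.** *There is a computable number $r_0(d)$ such that, if $|T|>r_0(d)$, there are tied systems $b^1,\dots,b^h$ of order 0 on $T$ with*

$$b^1_\sigma\cdots b^h_\sigma\equiv\iota\pmod{I(\sigma,0)}\qquad\text{for every centre }\sigma.$$

**Proof.** Define

$$M_{d+1}=0,\quad M_j=E(M_{j+1}),\qquad k_1=0,\quad k_{j+1}=k_j+M_{j+1}+1,$$

and put $r_0(d)=k_{d+1}+d(M_1+1)$.

For $K\subseteq K'$, embed $G_K$ in $G_{K'}$ by setting $z(i)=i$ at the new positions. This maps $I(\alpha,N)$ into $I(\alpha,N)$. Write $\hat b$ for the image in $G_T$ of a system $b$.

Let $\mathcal S$ be the group of order 0 systems on $T$ generated by the tied systems and by those which vanish at every centre. The latter form a normal subgroup. So it suffices to show that the constant system $\iota$ lies in $\mathcal S$. This is the case $j=1$, $K=\emptyset$ of the following claim.

*Claim.* If $|K|\le k_j$, and $b$ is a system of order $M_j$ on $K$ which vanishes at all centres with fewer than $j$ classes, then $\hat b\in\mathcal S$.

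The claim is immediate for $j=d+1$. Assume it for $j+1$, and write $N=M_{j+1}$.

Let $\pi$ have exactly $j$ classes. Assign $b_\pi$ to $\pi$, and 1 to every other centre with at most $j$ classes. This is a $j$-partial system of order $M_j$, because $b$ vanishes at the strict coarsenings of $\pi$. By Lemma 7 it extends to a system $b^\pi$ of order $N$.

The system $(\prod_\pi b^\pi)^{-1}b$ has order $N$ and vanishes at all centres with at most $j$ classes. It is covered by the inductive assumption. It remains to show that each $\hat b^\pi$ lies in $\mathcal S$.

As $|T\setminus K|>d(N+1)$, some class of $\pi$ contains distinct elements $i_0,\dots,i_{N+1}$ outside $K$. Let $K'=K\cup\{i_1,\dots,i_{N+1}\}$, and let $x^0$ be the image of $b^\pi$ on $K'$. Let $\rho_l$ replace the letter at position $i_l$ by $i_0$, and put

$$x^l=x^{l-1}\,\rho_l(x^{l-1})^{-1}\qquad(1\le l\le N+1).$$

Constant maps respect every partition. By (R3), all the $x^l$ and $\rho_l(x^{l-1})$ are therefore systems of order $N$, and they vanish wherever $b^\pi$ does.

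Every generator in $x^{l-1}$ has the letter $i_l$ at position $i_l$, and this letter is $\pi$-equivalent to $i_0$. Hence $x^l_\pi\in D_{i_l}(\pi)$. By (R2) and (R1), the system $x^{N+1}$ also vanishes at $\pi$. Since $|K'|\le k_{j+1}$, the inductive assumption gives $\hat x^{N+1}\in\mathcal S$.

Finally, the image in $G_T$ of $\rho_l(x^{l-1})$ is tied at $i_l$ and $i_0$. Therefore $\hat b^\pi=\hat x^0\in\mathcal S$. □

## 5 The relationship between $\mathcal W^r$ and RLGG

Theorem 8 is a statement about groups, whereas a background supplies only an edge operation. The next proof finds suitable permutation groups inside a minimal counterexample. Its first step adapts the fork argument of [4].

**Theorem 9 Uniform gluing.** *Let $P$ have a $k$-edge polymorphism $e$. Let $d$ be at least $|A|$ and at least the number of tuples in each background relation. Then $P$ glues at every $r\ge\max(r_0(d),d^k)$.*

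**Proof.** Let $f$ satisfy the hypothesis of Definition 4. Call the members of $A^S\times A^T$ *points*. Let $\mathbf F$ be the finite algebra of all polymorphisms on this set, with $e$ acting pointwise. We use the operations $*$, $\mu$ and $\nu$ of Appendix A.1.

Call a subset of $X\times A^T$ *good* if some member of $\mathbf F$ agrees with $f$ on it. Since $|T|>|A|^k$, any $k$ words in $A^T$ have a common pair of places at which each word repeats a letter. So every set of at most $k$ points of $X\times A^T$ is good.

Suppose that $f$ has no extension. Take a minimal set which is not good, and write it as $Z\cup\{h_0\}$ with $h_0\notin Z$. Then $|Z|\ge k$. Choose $g\in\mathbf F$ agreeing with $f$ on $Z$, and $g'\in\mathbf F$ agreeing with $f$ at $h_0$. Let $\theta$ be the join of the two congruences "agree on $Z$" and "agree at $h_0$" of $\mathbf F$.

*Step 1: $(g,g')\notin\theta$.* Suppose otherwise. Put $u=g(h_0)$, $v=f(h_0)$ and

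$$\Psi=\{(x(h_0),y(h_0)) : x,y\in\mathbf F\text{ agree on }Z\}.$$

This relation is symmetric, reflexive on its domain, and preserved by $e$. The pair $(u,v)$ lies in some relational power $\Psi^t$.

If $t\ge2$, choose $u'$ with $(u,u')\in\Psi$ and $(u',v)\in\Psi^{t-1}$. Then

$$(u,u*v)=\big(\mu(u,u',u'),\,\mu(u,u,v)\big)\in\Psi^{t-1}.$$

Repeating this, and using $u*(u*v)=u*v$, gives $(u,u*v)\in\Psi$. The same conclusion is immediate if $t=1$. Let $x,y$ witness it. Then $g^*=\mu(g,x,y)$ agrees with $f$ on $Z$ and has the value $u*v$ at $h_0$.

Choose distinct $h_1,\dots,h_k\in Z$. By minimality there is $g_i\in\mathbf F$ agreeing with $f$ on $(Z\cup\{h_0\})\setminus\{h_i\}$. Consider

$$e\big(g*g_1,\ \nu(g_1,\dots,g_k),\ g^*,\ g_2,\dots,g_{k-1}\big).$$

On $Z\cup\{h_0\}$, the arguments can differ from $f$ only as follows.

- At $h_1$, the first two arguments both equal $f(h_1)*g_1(h_1)$.
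- At $h_0$, the first and third both equal $u*v$.
- At $h_i$, for $2\le i\le k-1$, the argument $g_i$ may differ.

By Definition 2 the result agrees with $f$ on $Z\cup\{h_0\}$, which is a contradiction.

*Step 2: obtaining permutations.* Apply Appendix A.2 to $\theta$ and $(g,g')$. This gives a unary polynomial $\Phi$ of $\mathbf F$, with image $U$, such that

$$(\Phi(g),\Phi(g'))\notin\theta. \tag{2}$$

Polynomials of $\mathbf F$ act pointwise. We write $\Phi_h$ for the action at the point $h$, so that $\Phi(x)(h)=\Phi_h(x(h))$.

Suppose that $|U|=2$. By (2), its two members $\Phi(g)$ and $\Phi(g')$ differ at $h_0$ and at some $h\in Z$. Take $g''\in\mathbf F$ agreeing with $f$ at these two points. Then $\Phi(g'')$ agrees with $\Phi(g)$ at $h$ and with $\Phi(g')$ at $h_0$. It is thus a third member of $U$, which is impossible.

So the second alternative of A.2 holds, with a ternary polynomial $M$. Fix $o\in U$. For $x\in\mathbf F$, let $\lambda(x)$ be the permutation $y\mapsto M(\Phi(x),o,y)$ of $U$.

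At each point $h$, it induces a permutation of $U_h=\{y(h):y\in U\}$ which depends only on $x(h)$. We denote this permutation by $\lambda_h(x(h))$. It sends $o(h)$ to $\Phi_h(x(h))$.

*Step 3: building a polymorphism.* Take the tied systems $b^1,\dots,b^L$ of Theorem 8. Suppose that $b^l$ is tied at $i,i'$. Choose $F_l\in\mathbf F$ agreeing with $f$ at all $(s,w)\in X\times A^T$ with $w_i=w_{i'}$.

For $z:T\to T$, the function $F_l^z(s,w)=F_l(s,w\circ z)$ lies in $\mathbf F$. Define homomorphisms

$$\Lambda_l:G_T\to\mathrm{Sym}(U),\qquad \Lambda_l(z)=\lambda(F_l^z).$$

For each centre $\sigma$, put

$$F^\sigma=\big(\Lambda_1(b^1_\sigma)\cdots\Lambda_L(b^L_\sigma)\big)(o)\in U.$$

Each $F^\sigma$ is a polymorphism. For $w\in A^T$, let $[w]$ be the partition of $T$ according to the letters of $w$. It is a centre. Define

$$F(s,w)=F^{[w]}(s,w).$$

At $h=(s,w)$, the permutation of $U_h$ induced by $\Lambda_l(z)$ depends only on $w\circ z$. So the induced homomorphism $G_T\to\mathrm{Sym}(U_h)$ is trivial on $I([w],0)$. Since each $b^l$ is a system, it follows that

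$$F(s,w)=F^\sigma(s,w)\qquad\text{whenever }[w]\le\sigma. \tag{3}$$

Now consider an atom of $P^{S\sqcup T}$, with predicate $Q$ and points $(s_1,w_1),\dots,(s_t,w_t)$. Partition $T$ according to the tuple $(w_1(i),\dots,w_t(i))\in Q$. This partition $\sigma$ has at most $|Q|\le d$ classes and refines every $[w_j]$. By (3), $F$ agrees at all $t$ points with the polymorphism $F^\sigma$, and so satisfies the atom. Hence $F\in\mathbf F$.

*Step 4: the values of $F$.* Let $h=(s,w)$ with $s\in X$. For every $z:T\to T$, the point $(s,w\circ z)$ is good. So $f(s,w\circ z)$ is the value at $h$ of a member of $\mathbf F$, and we may define a homomorphism

$$\Lambda:G_T\to\mathrm{Sym}(U_h),\qquad \Lambda(z)=\lambda_h(f(s,w\circ z)).$$

It is trivial on $I([w],0)$. By the choice of $F_l$, it agrees with the action of $\Lambda_l$ on all generators occurring in $b^l$. Theorem 8 now gives

$$F(h)=\Lambda\big(b^1_{[w]}\cdots b^L_{[w]}\big)(o(h))=\Lambda(\iota)(o(h))=\Phi_h(f(h)).$$

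Thus $F$ agrees with $\Phi(g)$ on $Z$ and with $\Phi(g')$ at $h_0$. This contradicts (2). □

**Corollary 10 Linear-size RLGG.** *Let $P$ be a finite background with few subpowers. There is an $r$ such that, for all $m,n\ge1$ and every list $O$ of $m$ examples of arity $n$, the program $\mathcal W^r(P,O)$ has size $O(mn)$ and the same extension as $rlgg_P(O)$.*

**Proof.** Combine Theorems 5 and 9. □

Resolving away the invented predicates gives a clause which covers every example, and which therefore $\theta$-subsumes the RLGG. So $\mathcal W^r(P,O)$ arises from a generalisation of the RLGG by inverting resolution steps. Corollary 10 says that this generalisation covers no additional atom.

## 6 PAC-learning and compression

### 6.1 Running the program

A top-down execution of $\mathcal W^r(P,O)$ may take exponential time. The program can instead be run bottom-up with the data structure of [4, 13]. The resulting coverage test is an instance of the subpower membership problem studied in [6].

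**Proposition 11 Coverage.** *For fixed $P$ and $r$ as in Corollary 10, membership in the extension of $\mathcal W^r(P,O)$ is decidable in time polynomial in $m$ and $n$.*

**Proof.** We compute compact representations (Appendix A.3) of $R_0,\dots,R_m$. The relation $R_0$ has boundedly many tuples and can be listed.

For $R_j$, take one coordinate for each argument place of its clause, with the head first. Start from the relation

$$A^{n|A|^r}\times R_{j-1}\times\dots\times R_{j-1}.$$

The number of factors is bounded, and a product of representations represents the product. Discarding unneeded witnesses makes it compact. Impose equality between places which hold the same variable, using A.3. Then project onto the head places and prune again. Projection onto an initial segment of the coordinates preserves representations.

Finally, fix the places of $q_m$ which occur in the head of the last clause to the values being tested, and check for emptiness. □

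### 6.2 The PICE conjecture

Following [14], we call the classes $\mathcal K_n$ *PAC-learnable* if some learner needs only a number of examples polynomial in $n$, $1/\varepsilon$ and $1/\delta$. Here $\varepsilon$ is the error and $\delta$ the probability of failure. The bound may not depend on the length of the target clause.

Let $v_n$ be the VC-dimension of $\mathcal K_n$. We use three standard facts [5, 10].

- Any learner which outputs a consistent member of $\mathcal K_n$ needs only $O((\log|\mathcal K_n|+\log(1/\delta))/\varepsilon)$ examples.
- If $v_n\ge2$, $\varepsilon\le1/8$ and $\delta\le1/100$, every learner needs $\Omega(v_n/\varepsilon)$ examples.
- By Sauer's lemma, $|\mathcal K_n|\le(|A|^n+1)^{v_n}$.

**Theorem 12 PICE for finite backgrounds.** *For a finite background $P$ the following are equivalent.*

1. *$P$ has few subpowers.*
2. *The classes $\mathcal K_n$ are PAC-learnable.*
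3. *Every member of $\mathcal K_n$ has a conjunctive program of size polynomial in $n$.*

*When they hold, size $O(n(v_n+1))$ suffices in 3, and a polynomial-time PAC learner outputs programs of this size.*

**Proof.** The three facts give the known equivalence of 1 and 2. Up to renaming there are $2^{O(L\log L)}$ programs of size at most $L$, so 3 implies 1.

Assume 1. From any set of examples, repeatedly delete one which is covered by the RLGG of the others. This does not change the extension of the RLGG. Suppose that $a_1,\dots,a_m$ remain. The RLGG of $a_1$ together with any subset of the rest covers no further $a_j$. Hence $\{a_2,\dots,a_m\}$ is shattered, and $m\le v_n+1$.

Corollary 10 now gives a program of size $O(n(v_n+1))$. If $m=0$ we use the RLGG itself. Applying this to all the tuples of a member of $\mathcal K_n$ proves 3, since $v_n\le\log_2|\mathcal K_n|$.

Applying it to the positive examples of a sample gives the least consistent hypothesis. By Proposition 11 this takes polynomial time. □

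When $v_n\ge2$, a sample large enough for PAC-learning has $\Omega(nv_n/\varepsilon)$ symbols, while the program has $O(nv_n)$. So, for $\delta\le1/100$ and $\varepsilon$ below a constant depending only on $P$, the hypothesis has fewer symbols than its examples. A merely polynomial bound on size would not give this conclusion.

### 6.3 Limits of compression

**Theorem 13 Lower bounds.**

*(a) For every $\ell\ge2$ there is a background on two constants, with few subpowers, which has arbitrarily large lists of examples for which every single clause with the extension of the RLGG has $\Omega((mn)^{\ell/2})$ literals.*

*(b) There is a background on two constants, with few subpowers, which has arbitrarily large lists of examples for which every conjunctive program with that extension has size $\Omega(mn/\log(mn))$.*

**Proof.** (a) Let $A=\{0,1\}$, and let the only relation be $Q=A^\ell\setminus\{(0,\dots,0)\}$. Consider the operation of arity $\ell+2$ which returns 1 when at least two of its last $\ell+1$ arguments are 1. It is an edge operation, and it preserves $Q$ by the pigeonhole principle.

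Divide $n=\ell t$ coordinates into $\ell$ blocks of size $t$. As examples take the indicator vectors of the blocks and the $n$ vectors with a single 0. Then $m=n+\ell$.

Let $C$ be a clause with the extension of the RLGG. Its head variables are distinct, because the columns are distinct. Let $J$ contain one coordinate from each block. Every example satisfies $Q$ on $J$, so $C$ rejects the vector which is 0 exactly on $J$.

Setting all non-head variables to 1 shows that some literal of $C$ contains only head variables from $J$. Since $C$ covers the indicator of each block, that literal contains all of them. There are $t^\ell$ choices of $J$, and $mn=O(t^2)$.

(b) Let the only relation be $x+y=z$ modulo 2. It has the 2-edge polymorphism $x+y+z$, and the extension of an RLGG is the linear span of its examples. For $n=2m$ there are at least $2^{m^2}$ subspaces of dimension $m$. The count of programs in the proof of Theorem 12 gives the bound. □

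## 7 Conclusion

Over every finite background with few subpowers, predicate invention reduces the RLGG to a constant multiple of the size of its examples. The arguments of the invented predicates are read directly from the examples, so the construction keeps the freedom from search which made RLGG attractive.

The result has limits. Equivalence means equality of extensions over the given background, which is weaker than logical equivalence. The operator defines its new predicates by non-unit clauses, and so differs from the intra-construction scheme sketched in Section 5.2 of [14]. Our general value of $r$ is far too large for practical use, although Theorem 5 applies to any smaller $r\ge|A|$ at which a given background glues. Since unfolding can enlarge a program exponentially, Corollary 10 gives no polynomial bound on the length of single clauses.

Two questions remain. The first is how small $r$ can be. The second is which backgrounds without few subpowers also glue, since Theorem 5 gives linear-size programs for all of them.

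## A Results from algebra

### A.1 Operations derived from an edge operation

A $k$-edge operation $e$ on a finite set generates a binary operation $*$, a ternary operation $\mu$ and a $k$-ary operation $\nu$, all idempotent, with the following properties [4]:

$$\mu(x,y,y)=x,\qquad \mu(x,x,y)=\nu(y,x,\dots,x)=x*y,\qquad x*(x*y)=x*y.$$

Moreover $\nu(x,\dots,x,y,x,\dots,x)=x$ when the single $y$ is not in the first place.

To construct them, put $\delta_x(y)=e(x,y,x,\dots,x)$ and $t=|A|!$. Take $x*y=\delta_x^t(y)$ and $\mu(x,y,z)=\delta_x^{t-1}(e(y,z,x,\dots,x))$. Obtain $\nu$ by iterating $e(x_2,x_1,x_2,x_3,\dots,x_k)$ $t$ times in the argument $x_1$.

### A.2 Minimal sets

A *polynomial* of an algebra is an operation built from its basic operations and its elements. We use the following consequence of tame congruence theory.

*Let $\mathbf F$ be a finite algebra with an edge operation, let $\theta$ be a congruence, and let $(g,g')\notin\theta$. Then there is a unary polynomial $\Phi$ with $(\Phi(g),\Phi(g'))\notin\theta$, whose image $U$ satisfies one of the following.*

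1. *$|U|=2$.*
2. *There is a ternary polynomial $M$ such that, for all $a,b\in U$, we have $M(a,b,b)=a$ and the map $y\mapsto M(a,b,y)$ permutes $U$.*

To derive this, take a congruence $\alpha\supseteq\theta$ which is maximal subject to omitting $(g,g')$. Adding that pair generates a cover $\beta$ of $\alpha$. By Theorems 2.8 and 2.11 of [12], some polynomial $\Phi$ has an $\langle\alpha,\beta\rangle$-minimal set as its image and keeps the pair outside $\alpha$.

A variety with an edge term is congruence modular [4]. By Theorem 8.5 of [12], the quotient therefore has type 2, 3 or 4, and its minimal sets have empty tails. In types 3 and 4 such a set has two elements [12, Lemma 4.17]. In type 2 the polynomial $M$ is given by [12, Lemma 4.20].

### A.3 Compact representations

Let $R\subseteq A^N$ be preserved by $e$. Two tuples *witness* $(i,u,v)$ if they agree before coordinate $i$ and have the values $u$ and $v$ there. A *representation* of $R$ is a subset which has the same projections as $R$ on all sets of fewer than $k$ coordinates, and which witnesses the same triples $(i,u,v)$ with $u*v=v$. Keeping only the necessary witnesses gives a *compact* representation, of size polynomial in $N$.

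Idziak et al. [13] give a polynomial-time procedure with the following behaviour. Its input is a compact representation of $R$, together with an explicitly listed $e$-invariant constraint on some coordinates. Its output is a compact representation of the set of tuples of $R$ which satisfy the constraint. Equalities and fixed values are constraints of this kind.
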